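# Asynchronous Cooperative Reinforcement Learning: The Optimal Number of Policy Updates in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often $M$ asynchronous agents must change their policies when they cooperate to learn a linear Markov decision process with dimension $d$ and horizon $H$. Min et al. (2023) obtain $\tilde O(d^{3/2}H^2\sqrt K)$ regret over $K$ episodes with $\tilde O(dHM^2)$ policy switches and communication rounds. We prove that every deterministic algorithm with sublinear regret needs $\Omega(dHM)$ switches, even when communication is free. Randomization turns this product into a sum. If the order of the agents and the initial states are arbitrary but fixed in advance, then $\tilde O(d(H+M))$ switches and rounds suffice for $\tilde O(dH^2\sqrt K)$ regret, up to lower-order terms. Both counts are tight up to logarithmic factors. Randomized algorithms still need $\Omega(dHM)$ switches if participation can react to the deployed policies, or if the environment is a linear mixture MDP.

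## 1 Introduction

Large reinforcement learning (RL) systems, from robot fleets to recommendation services, spread their interaction over many agents that report to one server. The agents come online at irregular times, and deploying a new policy on an agent can cost much more than running the old one. This paper determines how many deployments such a system needs.

We work in the model of Min et al. (2023). There are $M$ agents in a common linear Markov decision process (MDP), and they run $K$ episodes in an arbitrary order. After an episode, the active agent may exchange data with the server and update its policy. The server cannot initiate contact.

Min et al. give a deterministic algorithm with $\tilde O(dHM^2)$ communication rounds and policy switches. They prove an $\Omega(dM)$ lower bound on rounds and leave a tighter bound to future work. A single learner needs $\tilde\Theta(dH)$ policies, so a natural guess for the optimum is $dHM$: every policy must reach every agent.

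We show that this guess is right for deterministic algorithms and wrong for randomized ones. Against a deterministic algorithm, a schedule can always activate the agents whose policies are about to fail. A randomized algorithm can instead assign exploration to a small random group. The other agents then need few updates, because the learner's error bounds at the initial state drop substantially only $\tilde O(d)$ times, although its policy changes $\tilde O(dH)$ times.

| Algorithm | Schedule | Regret | Rounds, summed over agents |
|---|---|---|---|
| Min et al. (2023) | asynchronous | $d^{3/2}H^2\sqrt K$ | $dHM^2$ |
| Hsu et al. (2024) | synchronous | $d^{3/2}H^2\sqrt K$ | $dHM^2$ |
| Liang et al. (2026) | synchronous | $d^{3/2}H^2\sqrt K$ | $dM(H+M)$ |
| This paper, deterministic | asynchronous, fixed | $dH^{3/2}\sqrt K$ | $dHM$ (optimal) |
| This paper, randomized | asynchronous, fixed | $dH^2\sqrt K$ | $d(H+M)$ (optimal) |

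*Table 1. Logarithmic factors and lower-order regret terms are omitted. Optimality refers to the protocol of Min et al., in which a policy changes only in a communication round.*

Our contributions are as follows.

- We prove an $\Omega(dHM)$ lower bound on the switching cost of deterministic algorithms and an $\Omega(d(H+M))$ bound for randomized ones. Below these thresholds the regret is linear in $K$.
- We match both bounds with one algorithm, whose parameter sets the fraction of agents that explore. For large $K$, its regret bound is smaller than that of Min et al. at every value of the parameter.
- We show that the additive bound requires both a non-reactive schedule and the linear MDP structure. With reactive schedules, or in linear mixture MDPs, the $\Omega(dHM)$ bound applies to randomized algorithms too.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$. The projection of $c$ onto $[a,b]$ is $[c]_{[a,b]}$, and $c_+=\max\{c,0\}$. The symbols $O$ and $\lesssim$ hide absolute constants, and $\tilde O$ also hides powers of $\log(2dHK)$. The letter $x$ denotes a state–action pair.

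## 2 Related Work

**Multi-Agent RL.** Dubey and Pentland (2021) studied synchronous cooperation in linear MDPs. He et al. (2022) introduced the asynchronous protocol for linear bandits, and Min et al. (2023) extended it to MDPs. Hsu et al. (2024) analyze randomized exploration with synchronous agents. Liang et al. (2026) use $\tilde O(d(H+M))$ *global synchronizations*. Each of these updates all $M$ agents, so their count must be multiplied by $M$ before it is compared with ours. The idea of letting one agent explore while the others exploit appears for multi-armed bandits in Wang et al. (2020).

**RL with Few Policy Updates.** For one agent, Gao et al. (2021) and Wang et al. (2021) achieve $O(dH\log K)$ switches. Gao et al. also prove an $\Omega(dH/\log d)$ lower bound. Bounds of order $dH$ in related settings are due to Huang et al. (2022) and Qiao et al. (2023). Combination locks are the standard hard instances, and Barnea et al. (2026) use them to bound the number of synchronous phases in multi-agent exploration.

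Our instances combine locks with the device of Min et al. of presenting one initial state at a time. Their construction also underlies the $dM$ part of our randomized bound. Delaying the processors that are about to do useful work is a classical idea in distributed computing (Buss et al., 1996). We know of no earlier switching lower bound containing the product $dHM$.

**RL with Linear Function Approximation.** Jin et al. (2020) introduced LSVI-UCB. He et al. (2023) and Agarwal et al. (2023) attain the minimax regret $\tilde\Theta(d\sqrt{H^3K})$, for which the lower bound is due to Zhou et al. (2021). Our estimator follows those two papers in using weighted regression and rarely updated optimistic and pessimistic values, with weights in the style of Zhou and Gu (2022). Using the gap between the two values to certify a policy follows Dann et al. (2019). The new parts of our upper bound are the scheduling rule and Lemma 6.3.

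## 3 Preliminaries

### 3.1 Linear MDPs

An episodic MDP has a state space $\mathcal S$, a finite action set $\mathcal A$, kernels $\mathbb P_h$ and deterministic rewards $r_h\in[0,1]$, for $h\in[H]$. As in Min et al., a policy consists of maps $\pi_h:\mathcal S\to\mathcal A$. The functions $V_h^\pi,Q_h^\pi,V_h^\star,Q_h^\star$ have their usual meanings. We write $\mathbb P_hf(x)$ and $\mathbb V_hf(x)$ for the mean and variance of $f$ under $\mathbb P_h(\cdot\mid x)$, and put $\mathbb T_hf=r_h+\mathbb P_hf$.

**Assumption 3.1** (Jin et al., 2020). There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|_2\le1$ such that
$$\mathbb P_h(\cdot\mid x)=\langle\phi(x),\mu_h(\cdot)\rangle,\qquad r_h(x)=\langle\phi(x),\gamma_h\rangle .$$
Here $\|\gamma_h\|_2\le\sqrt d$, and $\|\int f\,d\mu_h\|_2\le\sqrt d$ for every $f:\mathcal S\to[0,1]$.

### 3.2 Cooperative Multi-Agent RL with Asynchronous Communication

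Before episode $k$, each agent $m$ holds a policy $\pi_{m,k}$. Then an agent $m_k$ and an initial state $s_{k,1}$ are revealed, and that agent runs the policy it holds.

The sequence $(m_k,s_{k,1})_{k\le K}$ is the *schedule*. It is *fixed* if it is chosen before learning starts, possibly with knowledge of the MDP and of the algorithm. The agents do not know it. It is *reactive* if $(m_k,s_{k,1})$ may also depend on the past and on the policies currently held. An *instance* is an MDP together with a schedule.

**Communication.** In *the protocol* (Algorithm 1 of Min et al.), only the active agent may contact the server, and only at the end of its episode. One upload and download form a round, and a policy may change only in a round. Our algorithm obeys the protocol.

Our lower bounds hold for *unrestricted* algorithms. These see every trajectory immediately and may change any agent's policy between any two episodes.

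**Learning Objective.** The regret and the switching cost are
$$R=\sum_{k=1}^K\big[V_1^\star(s_{k,1})-V_1^{\pi_{m_k,k}}(s_{k,1})\big],\qquad N=\sum_{m=1}^M\sum_{k<K}\mathbf 1\{\pi_{m,k+1}\ne\pi_{m,k}\}.$$
In the protocol, the number of rounds $N_{\rm com}$ is at least $N$.

## 4 The Proposed Algorithm

The algorithm has a parameter $\rho\in[1,H]$. For a sufficiently large absolute constant $c_0$, set
$$L=c_0\log(2dHK),\qquad \beta=14\sqrt d\,L,\qquad \ell=d^3HL^2,\qquad \nu=2M/\rho+L .$$

### 4.1 Snapshots

The server publishes *snapshots* $j=0,1,\dots$. Snapshot $j$ is computed from the list $\mathcal D^j$ of episodes accepted so far, with $\mathcal D^0$ empty. An accepted episode $\tau$ that was collected under snapshot $i$ has pairs $x_{\tau,h}$, features $\phi_{\tau,h}=\phi(x_{\tau,h})$ and weights $\sigma_{\tau,h}=\sigma_h^i(x_{\tau,h})$, given by (1) below. Define
$$\Lambda_h^j=H^{-2}I+\sum_{\tau\in\mathcal D^j}\sigma_{\tau,h}^{-2}\phi_{\tau,h}\phi_{\tau,h}^\top,\qquad \Gamma_h^j(x)=\beta\|\phi(x)\|_{(\Lambda_h^j)^{-1}},$$
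$$\hat{\mathbb P}_h^jf(x)=\phi(x)^\top(\Lambda_h^j)^{-1}\sum_{\tau\in\mathcal D^j}\sigma_{\tau,h}^{-2}\phi_{\tau,h}f(s_{\tau,h+1}).$$
Define $\hat r_h^j$ in the same way, with the observed rewards as targets.

Start from $\overline Q_h^{-1}=H-h+1$ and $\underline Q_h^{-1}=0$, with all values zero at step $H+1$. For $h=H,\dots,1$, let
$$\overline Q_h^j=\min\Big\{\overline Q_h^{j-1},\big[\hat r_h^j+\hat{\mathbb P}_h^j\overline V_{h+1}^j+\Gamma_h^j\big]_{[0,H]}\Big\},\qquad \overline V_h^j=\max_a\overline Q_h^j(\cdot,a),$$
$$\underline Q_h^j=\max\Big\{\underline Q_h^{j-1},\big[\hat r_h^j+\hat{\mathbb P}_h^j\underline V_{h+1}^j-\Gamma_h^j\big]_{[0,H]}\Big\},\qquad \underline V_h^j=\max_a\underline Q_h^j(\cdot,a).$$
The greedy policies, with a fixed rule for ties, are $\overline\pi^j$ and $\underline\pi^j$. The *width* is $W_h^j=|\overline Q_h^j-\underline Q_h^j|$. The weights are
$$(\sigma_h^j)^2=1+2\hat v_h^j+4\ell H(W_h^j+\Gamma_h^j),\qquad \hat v_h^j=\Big[\hat{\mathbb P}_h^j\big((\underline V_{h+1}^j)^2\big)-\big[\hat{\mathbb P}_h^j\underline V_{h+1}^j\big]_{[0,H]}^2\Big]_{[0,H^2]}. \tag{1}$$

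### 4.2 Algorithmic Design

Each agent measures its episodes in two ways. Let
$$\psi(z)=\min\Big\{\frac zH,\ \frac{\nu z}{\ell\beta^2H^2},\ \frac{\nu z^2}{\beta^2H^2}\Big\}.$$

- The **score** of episode $k$ under snapshot $i$ is $\psi\big((W_1^i(x_k)-1/K)_+\big)$, where $x_k=(s_{k,1},\overline\pi_1^i(s_{k,1}))$. It depends only on the snapshot and the initial state.
- The **gain** of a trajectory $x_1,\dots,x_H$ under snapshot $j$ is $g=\min\{1,\nu\sum_hy_h\}$, where $y_h=\|\phi(x_h)\|^2_{(\Lambda_h^j)^{-1}}/\sigma_h^j(x_h)^2$.

Both lie in $[0,1]$.

> **Algorithm 1 (Segmented LSVI).**
>
> *Each agent* stores a *base* snapshot $i$, initially $0$, and repeats the following.
>
> 1. Open a *segment*. It consists of the agent's coming episodes, and closes after the first episode at which their scores under snapshot $i$ sum to at least 1. Toss a coin with heads probability $1/\rho$.
> 2. On tails, play $\underline\pi^i$ throughout the segment, without communicating.
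> 3. On heads, the segment is *exploring*.
>    - (a) Download the latest snapshot $j$.
>    - (b) Play $(\overline\pi_1^i,\overline\pi_2^j,\dots,\overline\pi_H^j)$ until the gains under snapshot $j$ sum to at least 1 or the segment closes. Call these episodes *trials*. Play $\underline\pi^i$ in the rest of the segment.
>    - (c) When the segment closes, upload the trials. Then download the latest snapshot and make it the base.
>
> *The server* rejects trials run with snapshot $j$ if $j$ is no longer the latest, and accepts them otherwise. It publishes snapshot $j+1$ once the gains accepted under snapshot $j$ sum to at least $\nu$.

A segment opens at time 0 or at the moment its predecessor closes. Snapshot 0 requires no download, so every contact occurs at the end of one of the agent's own episodes. To respect the protocol, we count an empty round for the policy change in step 3(b). An exploring segment then costs at most three rounds, and the other segments cost none. For $\rho=1$ the algorithm is deterministic.

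**Discussion of the Criterion.** The gain decides when an agent stops exploring, and the score decides when its data are used. An agent that finishes its trials early still waits until the segment closes. As a result, whether a trajectory is accepted does not depend on that trajectory.

## 5 Main Results

### 5.1 Upper Bound

**Theorem 5.1.** Under Assumption 3.1, for every fixed schedule and every $\rho\in[1,H]$, Algorithm 1 satisfies
$$\mathbb E N\le\mathbb E N_{\rm com}\lesssim dHL\Big(\frac M\rho+L\Big),\qquad \mathbb ER\lesssim d\sqrt{\rho H^3KL^3}+dH^2ML+\rho d^5H^4L^5 .$$

**Remark 5.2.** Suppose $K\ge M^2+d^8H^6$. The choice $\rho=H$ gives $\tilde O(dH^2\sqrt K)$ regret with $\tilde O(d(H+M))$ rounds. The deterministic choice $\rho=1$ gives $\tilde O(d\sqrt{H^3K})$ regret with $\tilde O(dHM)$ rounds.

### 5.2 Lower Bound

**Theorem 5.3.** Let $d\ge4$, $H\ge2$ and $K\ge dHM$. In each row below, suppose that an unrestricted algorithm has $\mathbb ER<HK/16$ on every instance. Then on some instance $\mathbb EN$ is at least the stated value.

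| | Algorithm | MDPs | Schedules | Lower bound |
|---|---|---|---|---|
| (a) | deterministic | linear | fixed | $dHM/60$ |
| (b) | randomized | linear | fixed | $d(H+M)/80$ |
| (c) | randomized | linear | reactive | $dHM/60$ |
| (d) | randomized | linear mixture | fixed | $dHM/60$ |

**Remark 5.4.** Take fixed schedules and $K$ above a polynomial in $d,H,M$. Theorems 5.1 and 5.3 show that the least number of switches compatible with $\tilde O(d^{3/2}H^2\sqrt K)$ regret is
$$\tilde\Theta(dHM)\ \text{ for deterministic algorithms},\qquad \tilde\Theta\big(d(H+M)\big)\ \text{ for randomized algorithms}.$$
The same holds for rounds in the protocol. Up to logarithms, the bound of Min et al. can therefore be improved by exactly a factor $M$ deterministically, and by exactly a further factor $\min\{H,M\}$ with randomization.

**Remark 5.5.** The term $dH^2M$ in Theorem 5.1 is necessary for deterministic algorithms. Under the conditions of Theorem 5.3, every deterministic algorithm in the protocol has $R\ge dH^2M/60$ on some linear MDP with a fixed schedule, however often it communicates (Appendix C). The regret theorem of Min et al. must also be read with such a term. At $K=dHM$ its stated bound is $\tilde O(d^2H^{5/2}\sqrt M)$, which is too small for large $M$.

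Part (c) depends little on policies being deterministic or visible to the scheduler.

**Proposition 5.6.** Let $q=\lceil\log_2(2K)\rceil$, $d\ge4$, $H\ge2q$ and $K\ge dHM$. Allow stochastic policies, and let the schedule react only to the times at which agents switch. Then part (c) holds with the lower bound $dHM/(80q)$.

## 6 Overview of the Analysis

### 6.1 Technical Challenges

There are two difficulties. First, a trigger based on observed features depends on the transition noise, so the uploaded data may be biased. Min et al. bound this bias agent by agent, which leads to their factor $M^2$. We remove the bias by closing segments according to scores.

Second, each agent can afford to see only about a $1/H$ fraction of the snapshots. We must show that old snapshots remain adequate for arbitrary initial states.

### 6.2 Key Ingredients of the Proof

The four lemmas below are proved in Appendix B, and the schedule is fixed throughout.

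**Removing the Selection Bias.** The first lemma is a probabilistic counterpart of the reordering argument of He et al. (2022) and Min et al. (2023).

**Lemma 6.1 (Deferred sampling).** A run of Algorithm 1 can be generated, with the correct law, so that:

1. the episodes and the closing time of each segment are determined before its coin is tossed;
2. the trials of an exploring segment are sampled only after its two snapshots, its initial pairs $x_k$, and whether it will be accepted are all determined.

Call snapshot $j$ *valid* if, for all $i\le j$ and all $h$,
$$|\hat{\mathbb P}_h^if-\mathbb P_hf|\le\Gamma_h^i/2\qquad\text{for } f\in\big\{\overline V_{h+1}^i,\ \underline V_{h+1}^i,\ (\underline V_{h+1}^i)^2/(2H)\big\}. \tag{2}$$

**Lemma 6.2 (Validity).** There are at most $dHL$ snapshots. With probability at least $1-1/K$, all of them are valid.

**Controlling Old Snapshots.** All uncertainty about steps $2,\dots,H$ reaches the initial state through a single vector in $\mathbb R^d$. The next lemma exploits this, and its count depends on $H$ only through a logarithm.

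**Lemma 6.3 (Few epochs).** The valid snapshots can be divided into at most $dL$ intervals, called *epochs*, such that whenever $i\le j$ lie in the same epoch,
$$W_1^i(x)\le 2W_1^j(x)+8\Gamma_1^j(x)+1/K\qquad\text{for every }x.$$
Whether $j$ begins an epoch depends only on the MDP and on snapshots $0,\dots,j$.

**Relating Scores to Gains.** Let $\bar g^j(x)$ be the expected gain, under snapshot $j$, of a trajectory that starts at $x$ and then follows $\overline\pi^j$.

**Lemma 6.4.** For every valid $j$ and every $x$ there is a number $B=B^j(x)\ge0$ such that
$$W_1^j(x)\le4B,\qquad \min\{H,\Gamma_1^j(x)\}\le B,\qquad Q_1^\star(x)-Q_1^{\overline\pi^j}(x)\le2B,\qquad \psi(B)\le196\,\bar g^j(x).$$

Lemmas 6.3 and 6.4 imply that an accepted segment either has constant expected gain or moves its agent's base to a later epoch. The first case occurs $\tilde O(dH\nu)$ times in expectation, and the second $\tilde O(dM)$ times. Appendix A completes this count and derives the regret bound from it.

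## 7 Conclusion and Future Work

We have determined, up to logarithmic factors, how many policy updates asynchronous agents need in linear MDPs under fixed schedules, both with and without randomization.

Three questions are not settled here. We do not know whether $\tilde O(d(H+M))$ updates are compatible with minimax regret, since our bound loses a factor $\sqrt H$ at that point. Our upper bound does not cover reactive schedules. Finally, if agents may retrain locally, outside the protocol, Theorem 5.3 limits their switches but not their communication.

## A Proof of the Upper Bound

Generate the run as in Lemma 6.1. Let $U$ be the number of segments opened, and $X$ the number of exploring ones. Then $N\le N_{\rm com}\le3X$. Since $U\le K+M$ and each segment has a fresh coin, $\mathbb EU=\rho\,\mathbb EX$. Within one segment, the scores sum to at most 2, and so do the gains of the trials.

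The function $\psi$ is nondecreasing, and $\psi(tz)\le t^2\psi(z)$ for $t\ge1$. Considering which term attains its minimum also gives
$$z\le\Big(H+\frac{\ell\beta^2H^2}{\nu}\Big)\psi(z)+\beta H\sqrt{\psi(z)/\nu}. \tag{3}$$

### A.1 Communication and Switching Cost

We split the exploring segments into four classes. As in the algorithm, $i$ is a segment's base and $j\ge i$ is the snapshot downloaded in step 3(a).

**Class 1: rejected or never closed.** For $0\le t\le K$, let $Z_t$ be the number of exploring segments that are open once episode $t$ and its communication are complete. Exactly $M$ segments are open at that time. By Lemma 6.1(1), whether a segment is among them is determined before its coin is tossed. Their coins are therefore independent, and $Z_t\sim\mathrm{Bin}(M,1/\rho)$. By Jensen's inequality,
$$\mathbb E\max_tZ_t\le\log\sum_t\mathbb Ee^{Z_t}\le\log(K+1)+(e-1)M/\rho\le\nu .$$
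Every segment in this class is open at a publication time or at time $K$. There are at most $dHL$ such times, so the expected size of the class is at most $dHL\nu$.

**Class 2: accepted, with $j$ invalid.** At most $K$ segments close. By Lemma 6.2, the expected size of this class is at most 1.

**Class 3: accepted, with $j$ valid and in a later epoch than $i$.** After such a segment, the agent's base is at least $j$. Each agent therefore has at most $dL$ such segments. The class has size at most $dLM\le dHL\nu$, because $\rho\le H$.

**Class 4: accepted, with $j$ valid and in the same epoch as $i$.** Since $W_1^i\le H$, Lemma 6.3 remains true with $\min\{H,\Gamma_1^j\}$ in place of $\Gamma_1^j$. Lemma 6.4 then gives
$$(W_1^i(x)-1/K)_+\le16B^j(x).$$
So the score of episode $k$ is at most $C\bar g^j(x_k)$, where $C=256\cdot196$. The segment closed, and hence $\sum_k\bar g^j(x_k)\ge1/C$, with the sum over its episodes.

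Condition on everything before the trials are sampled. Let $G$ be their total gain and put $p=\Pr(G\ge1)$. Then $\mathbb EG\ge p$. If $G<1$, every episode of the segment is a trial, so also
$$\mathbb EG=\sum_k\Pr(k\text{ is a trial})\,\bar g^j(x_k)\ge(1-p)/C .$$
Thus $\mathbb EG\ge1/(2C)$. Membership in this class is determined before the trials are sampled, and the server accepts total gain at most $\nu+2$ per snapshot. The expected size of the class is therefore at most $2CdHL(\nu+2)$.

Adding the four classes gives
$$\mathbb EX\lesssim dHL\nu, \tag{4}$$
which proves the first claim of Theorem 5.1.

### A.2 Regret

The event that some snapshot is invalid contributes at most $H$ to $\mathbb ER$. It remains to consider segments whose snapshots are valid.

Let $\Delta_k$ be the regret of episode $k$, and put $z_k=(W_1^i(x_k)-1/K)_+$. If $k$ is not a trial, Lemma B.1(a) below gives
$$\Delta_k\le\overline V_1^i(s_{k,1})-\underline V_1^i(s_{k,1})\le W_1^i(x_k)\le z_k+1/K .$$
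If $k$ is a trial, put $B_k=B^j(x_k)$. Since $V_1^\star(s_{k,1})\le\overline Q_1^i(x_k)$ and $Q_1^\star\ge\underline Q_1^i$,
$$\Delta_k=\big[V_1^\star(s_{k,1})-Q_1^\star(x_k)\big]+\big[Q_1^\star(x_k)-Q_1^{\overline\pi^j}(x_k)\big]\le z_k+1/K+2B_k .$$

The numbers $\psi(z_k)$ are scores, so they sum to at most $2U$. By Lemmas 6.1 and 6.4, $\mathbb E\sum\psi(B_k)$ is at most 196 times the expected total gain of all trials, and hence at most $392\,\mathbb EX$. By (4),
$$\Psi:=\mathbb E\Big[\sum\psi(z_k)+\sum\psi(B_k)\Big]\lesssim\rho\,dHL\nu .$$
Apply (3) to these at most $2K$ numbers, and then use the Cauchy–Schwarz and Jensen inequalities:
$$\mathbb ER\lesssim H+\Big(H+\frac{\ell\beta^2H^2}\nu\Big)\Psi+\beta H\sqrt{K\Psi/\nu}\ \lesssim\ dH^2ML+\rho d^5H^4L^5+d\sqrt{\rho H^3KL^3}.$$
This proves Theorem 5.1. ∎

## B Proof of Technical Lemmas

### B.1 Basic Properties of Valid Snapshots

Write $w_h^j=\overline V_h^j-\underline V_h^j$. By construction, $\overline V_h^j$ is nonincreasing in $j$ and $\underline V_h^j$ is nondecreasing in $j$.

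**Lemma B.1.** Let snapshot $j$ be valid, and omit its superscript. For every $h$:

(a) We have $0\le\overline Q_h-\mathbb T_h\overline V_{h+1}\le2\Gamma_h$ and $0\le\mathbb T_h\underline V_{h+1}-\underline Q_h\le2\Gamma_h$. Moreover, $\underline Q_h\le Q_h^{\underline\pi}\le Q_h^\star\le\overline Q_h$.

(b) $\mathbb P_hw_{h+1}\le W_h\le\mathbb P_hw_{h+1}+4\Gamma_h$.

(c) $\mathbb V_hV_{h+1}^\star\le\sigma_h^2\le1+4\mathbb V_hV_{h+1}^\star+8\ell H(W_h+\Gamma_h)$.

Part (a) at step $h$ uses (2) only for earlier snapshots and for steps $h,\dots,H$ of snapshot $j$.

*Proof.* Rewards are noiseless, so
$$|\hat r_h^i-r_h|=H^{-2}\big|\phi^\top(\Lambda_h^i)^{-1}\gamma_h\big|\le\Gamma_h^i/2.$$
With (2), this shows that each estimated backup in snapshot $i\le j$ is within $\Gamma_h^i$ of the true backup.

We prove (a) by backward induction on $h$. The function $\overline Q_h^j$ is the minimum of $H-h+1$ and one term for each $i\le j$. Term $i$ is at least $\mathbb T_h\overline V_{h+1}^i\ge\mathbb T_h\overline V_{h+1}^j$, and $H-h+1\ge\mathbb T_h\overline V_{h+1}^j$ as well. Term $j$ is at most $\mathbb T_h\overline V_{h+1}^j+2\Gamma_h^j$.

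Similarly, every term in the maximum defining $\underline Q_h^j$ is at most $\mathbb T_h\underline V_{h+1}^j$. Term $j$ is at least $\mathbb T_h\underline V_{h+1}^j-2\Gamma_h^j$, since $\mathbb T_h\underline V_{h+1}^j\le H$ by the induction hypothesis. The last chain in (a) follows from these bounds and the same chain at step $h+1$. Subtracting the two Bellman inequalities gives (b).

For (c), inequality (2) gives $|\hat v_h-\mathbb V_h\underline V_{h+1}|\le2H\Gamma_h$. Also
$$\mathbb V_h(V_{h+1}^\star-\underline V_{h+1})\le H\,\mathbb P_hw_{h+1}\le HW_h.$$
Using $\mathbb V(f+f')\le2\mathbb Vf+2\mathbb Vf'$ in both directions yields
$$\mathbb V_hV^\star_{h+1}\le2\hat v_h+4H\Gamma_h+2HW_h,\qquad 2\hat v_h\le4\mathbb V_hV^\star_{h+1}+4H(W_h+\Gamma_h).$$
Substituting into (1) proves (c). ∎

### B.2 Proof of Lemma 6.1

Trajectories outside the trials are never used. Until its segment closes, a trial affects only which later episodes of that segment are trials. It does not affect any score, closing time, coin or snapshot. Acceptance depends only on whether another segment has caused a publication in the meantime.

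We may therefore postpone sampling a segment's trials until it closes, just after its acceptance has been decided. We then sample them one at a time, under the stopping rule of step 3(b). For segments that never close, we sample after episode $K$. This preserves the law of the run and gives (2).

The episodes and closing time of a segment are functions of its agent, its opening time, its base and the fixed schedule. This gives (1). ∎

### B.3 Proof of Lemma 6.2

**Number of snapshots.** Between consecutive publications the accepted gains sum to at least $\nu$, so the corresponding terms $y_{\tau,h}$ sum to at least 1. Since $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$,
$$\prod_h\frac{\det\Lambda_h^{j+1}}{\det\Lambda_h^j}\ge\prod_h\Big(1+\sum_\tau y_{\tau,h}\Big)\ge2 .$$
Each determinant grows by a factor of at most $(1+KH^2)^d$ in total. So there are at most $J=1+dH\log_2(1+KH^2)\le dHL$ snapshots.

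**A net.** Fix $h$, and let $F$ range over the maps $t\mapsto t$ and $t\mapsto t^2/(2H)$. Both are 1-Lipschitz on $[0,H]$.

Every possible $\overline V_{h+1}^j$ or $\underline V_{h+1}^j$ is obtained, by the minima and maxima of Section 4.1, from at most $J$ functions of the form
$$\big[\phi^\top u\pm\beta\|\phi\|_A\big]_{[0,H]},\qquad\|u\|_2\le2KH^3,\quad0\preceq A\preceq H^2I .$$
Replacing $(u,A)$ by $(u',A')$ changes such a function by at most $\|u-u'\|_2+\beta\|A-A'\|^{1/2}$. Put $\varepsilon=1/(\ell KH)$. The set of all resulting functions $F(V)-F(V_{h+1}^\star)$ thus contains a nonrandom $\varepsilon$-net $\mathcal N$, in the supremum norm, with
$$\log|\mathcal N|\lesssim Jd^2\log(2dHKL).$$
For $c_0$ large enough, $\log|\mathcal N|\le\ell$.

**Concentration.** List the accepted episodes in order of acceptance, and pad the list with zero terms to length $K$. For a nonrandom $f:\mathcal S\to[-H,H]$, put
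$$\xi_\tau=\frac{\phi_{\tau,h}}{\sigma_{\tau,h}},\qquad\eta_\tau(f)=\frac{f(s_{\tau,h+1})-\mathbb P_hf(x_{\tau,h})}{\sigma_{\tau,h}} .$$
By Lemma 6.1, $\eta_\tau(f)$ has mean zero given everything generated up to $x_{\tau,h}$. If $\tau$ was collected under snapshot $i$, then the matrix $\Sigma_\tau$ of Lemma D.1 dominates $\Lambda_h^i$. Hence, by (1),
$$|\eta_\tau(f)|\,\|\xi_\tau\|_{\Sigma_\tau^{-1}}\le\frac{2H\|\phi_{\tau,h}\|_{(\Lambda_h^i)^{-1}}}{\sigma_{\tau,h}^2}\le\frac1\ell .$$
We apply Lemma D.1 in two ways.

- For $f=F(V_{h+1}^\star)$, use the noise $\eta_\tau(f)\mathbf 1\{\mathbb V_hf(x_{\tau,h})\le\sigma_{\tau,h}^2\}$ with $(v,\theta,\iota)=(1,d^{-1/2},L)$. The resulting bound is $2\sqrt dL$.
- For $f\in\mathcal N$, use the noise $\eta_\tau(f)\mathbf 1\{\mathbb V_hf(x_{\tau,h})\le\sigma_{\tau,h}^2/\ell\}$ with $(v,\theta,\iota)=(1/\ell,\ell/\sqrt d,2\ell)$. The resulting bound is at most $3\sqrt dL$.

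All these bounds hold, for all $h$, except with probability at most $6He^{-L}\le1/K$. Assume that they hold.

**Induction.** We prove (2) by induction on $j$ and, for each $j$, by backward induction on $h$. Let $V\in\{\overline V_{h+1}^j,\underline V_{h+1}^j\}$, and write
$$F(V)=F(V_{h+1}^\star)+f+f',\qquad f\in\mathcal N,\quad\|f'\|_\infty\le\varepsilon .$$
Each $\tau\in\mathcal D^j$ was collected under a snapshot $i<j$, which is valid by induction. A 1-Lipschitz map does not increase variance, so the first indicator equals 1 by Lemma B.1(c).

By Lemma B.1(a) at step $h+1$ and monotonicity, both $V$ and $V_{h+1}^\star$ lie between $\underline V_{h+1}^i$ and $\overline V_{h+1}^i$. So $|f|\le w_{h+1}^i+\varepsilon$. Lemma B.1(b) and (1) give
$$\mathbb V_hf(x_{\tau,h})\le2HW_h^i(x_{\tau,h})+2\varepsilon^2\le\sigma_{\tau,h}^2/\ell .$$
The second indicator therefore equals 1 as well.

Now
$$(\hat{\mathbb P}_h^j-\mathbb P_h)F(V)=\phi^\top(\Lambda_h^j)^{-1}\Big(\sum_{\tau\in\mathcal D^j}\eta_\tau(F(V))\,\xi_\tau-H^{-2}\!\int F(V)\,d\mu_h\Big).$$
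Measure the bracket in the norm $\|\cdot\|_{(\Lambda_h^j)^{-1}}$. The parts $F(V_{h+1}^\star)$, $f$ and $f'$ contribute at most $2\sqrt dL$, $3\sqrt dL$ and $2\varepsilon KH\le1$, respectively. The integral term contributes at most $\sqrt d$. The total is at most $7\sqrt dL=\beta/2$, and Cauchy–Schwarz gives (2). ∎

### B.4 Proof of Lemma 6.3

For valid $j$, let
$$p_j(x)=\mathbb P_1w_2^j(x)=\phi(x)^\top\!\int w_2^j\,d\mu_1.$$
This is nonnegative and nonincreasing in $j$. Put $j_1=0$. Given the start $j_e$ of epoch $e$, let $j_{e+1}$ be the first valid $j>j_e$ for which

1. $\det\Lambda_1^j>4\det\Lambda_1^{j_e}$, or
2. $p_{j_e}(x)>2p_j(x)+1/K$ for some $x$.

Suppose that $i\le j$ lie in epoch $e$. The eigenvalues of $(\Lambda_1^{j_e})^{-1}\Lambda_1^j$ are at least 1 and have product at most 4. Hence $\Lambda_1^j\preceq4\Lambda_1^{j_e}$, and so $\Gamma_1^{j_e}\le2\Gamma_1^j$. By Lemma B.1(b),
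$$W_1^i\le p_i+4\Gamma_1^i\le p_{j_e}+4\Gamma_1^{j_e}\le2p_j+\frac1K+8\Gamma_1^j\le2W_1^j+8\Gamma_1^j+\frac1K .$$

It remains to count epochs. Condition 1 ends at most $d\log_4(1+KH^2)$ of them. For condition 2 we run the eluder argument of Russo and Van Roy (2013) backward in time, on the decrements of $p_j$.

For each epoch $e$ except the last, put
$$\delta_e=\int\big(w_2^{j_e}-w_2^{j_{e+1}}\big)\,d\mu_1,\qquad A_e=K^{-2}I+\sum_{e'>e}\delta_{e'}\delta_{e'}^\top .$$
Then $\|\delta_e\|_2\le H\sqrt d$, and $\phi(x)^\top\delta_e\ge0$ for every $x$. Suppose that epoch $e$ ends by condition 2, with witness $x$. By telescoping and nonnegativity,
$$\phi(x)^\top\delta_e>p_{j_{e+1}}(x)+\frac1K\ge\sum_{e'>e}\phi(x)^\top\delta_{e'}+\frac1K\ge\|\phi(x)\|_{A_e}.$$
Cauchy–Schwarz gives $\|\delta_e\|_{A_e^{-1}}>1$, so $\det(A_e+\delta_e\delta_e^\top)>2\det A_e$.

There are at most $K$ vectors $\delta_e$. Adding all their outer products to $K^{-2}I$ multiplies its determinant by at most $(1+K^3H^2)^d$. Condition 2 therefore ends at most $d\log_2(1+K^3H^2)$ epochs, and there are at most $dL$ epochs in total. ∎

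### B.5 Proof of Lemma 6.4

Omit the superscript $j$, and evaluate all functions along the trajectory that starts at $x_1=x$ and follows $\overline\pi$. Let $\zeta$ be the first step $h$ with $\nu(y_1+\dots+y_h)>1$, and put $\zeta=H+1$ if there is none. Define
$$p=\Pr(\zeta\le H),\qquad B=\mathbb E\sum_{h<\zeta}\Gamma_h+Hp .$$
If $\zeta=1$, which is a nonrandom event, then $B=H$. Otherwise $B\ge\Gamma_1(x)$. This proves the second inequality.

Since $w_{h+1}(s)\le W_{h+1}(s,\overline\pi_{h+1}(s))$, Lemma B.1(b) gives $W_h\le4\Gamma_h+\mathbb E[W_{h+1}\mid x_h]$. The event $\{\zeta>h\}$ is determined by $x_1,\dots,x_h$. So the numbers $u_h=\mathbb E[W_h\mathbf 1\{\zeta\ge h\}]$ satisfy
$$u_h\le H\Pr(\zeta=h)+4\,\mathbb E[\Gamma_h\mathbf 1\{\zeta>h\}]+u_{h+1},\qquad u_{H+1}=0 .$$
Thus $u_h\le4B$ for every $h$, and the case $h=1$ is the first inequality.

By Lemma B.1(a), the quantity $\overline Q_h-Q_h^{\overline\pi}\in[0,H]$ obeys the same recursion with 2 in place of 4. Since $Q_1^\star\le\overline Q_1$, this gives the third inequality.

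For the fourth, note that $0\le\mathbb P_hV_{h+1}^\star(x_h)\le V_h^\star(s_h)\le H$. Shifting the index in the sum of second moments gives
$$\mathbb E\sum_h\mathbb V_hV_{h+1}^\star\le\mathbb E\sum_h\big[V_h^\star(s_h)^2-(\mathbb P_hV_{h+1}^\star)^2\big]\le2H\,\mathbb E\sum_h\big[V_h^\star(s_h)-V_{h+1}^\star(s_{h+1})\big]\le2H^2 .$$
By Lemma B.1(c) and the bound $u_h\le4B$,
$$\mathbb E\sum_{h<\zeta}\sigma_h^2\le H+8H^2+8\ell H(4HB+B)\le49H^2\max\{1,\ell B\}.$$
We have $\Gamma_h=\beta\sigma_h\sqrt{y_h}$ and $\nu\sum_{h<\zeta}y_h\le g$. Cauchy–Schwarz therefore gives
$$(B-Hp)^2\le49\beta^2H^2\max\{1,\ell B\}\,\bar g(x)/\nu .$$

If $B\le2Hp$, then $\psi(B)\le B/H\le2p\le2\bar g(x)$, because $g=1$ whenever $\zeta\le H$. Otherwise $B-Hp\ge B/2$, and
$$\psi(B)\le\frac{\nu B^2}{\beta^2H^2\max\{1,\ell B\}}\le196\,\bar g(x). \qquad∎$$

## C Proof of the Lower Bounds

### C.1 Hard Instances

Let $S=\lfloor d/2\rfloor-1\ge d/5$. Fix a depth $1\le D\le H/2$ and a key $\kappa\in\{\pm1\}^{S\times D}$. The states are the *locks* $1,\dots,S$ and an absorbing sink, and the actions are $\pm1$.

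At a step $h\le D$, action $\kappa_{i,h}$ keeps the agent in state $i$, and the other action sends it to the sink. At steps $h>D$, every lock is absorbing and pays reward 1. All other rewards are zero.

With one-hot features, padded to dimension $d$, this MDP satisfies Assumption 3.1. An episode that starts at a lock and reaches the sink has regret $H-D\ge H/2$.

### C.2 Proof of Theorem 5.3

Draw $\kappa$ uniformly. Use $M'\le M$ of the agents, and put
$$T=SDM',\qquad n=\lfloor K/T\rfloor\ge K/(2T).$$

Consider the following reactive schedule. It has one *stage* for each $(i,h)\in[S]\times[D]$, taken in lexicographic order. Call an agent *wrong* in stage $(i,h)$ if the policy it holds at the start of the stage plays $-\kappa_{i,h}$ in state $i$ at step $h$. The schedule takes the wrong agents one at a time. It starts each of them from state $i$ repeatedly, as long as that agent has not switched since the stage began, and at most $n$ times. Episodes left over after the last stage start at the sink.

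Every episode of stage $(i,h)$ is sent to the sink by one of its first $h$ actions. Its trajectory therefore does not depend on any later bit of the key. By induction, the policies held at the start of stage $(i,h)$ are functions of the earlier bits and the algorithm's own randomness. Each agent is thus wrong with probability $1/2$, and the expected number of wrong (stage, agent) pairs is $T/2$.

In each wrong pair, the agent either switches during the stage or runs $n$ episodes with regret at least $H/2$ each. Hence, averaging also over $\kappa$,
$$\mathbb EN+\frac{2\,\mathbb ER}{nH}\ge\frac T2 . \tag{5}$$
If $\mathbb ER<HK/16$, the second term is below $T/4$. So $\mathbb EN>T/4$ for some key.

**Part (c).** Take $M'=M$ and $D=\lfloor H/2\rfloor\ge H/3$. Then $T/4\ge dHM/60$.

**Part (a).** Use the same parameters. For a deterministic algorithm and a given key, the entire run is deterministic. The reactive schedule can be computed in advance, and the algorithm behaves identically on the resulting fixed schedule.

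**Part (b).** In two cases, a fixed schedule suffices even against a randomized algorithm.

- Take $M'=1$ and $D=\lfloor H/2\rfloor$. Give the agent $nD$ consecutive episodes from each lock in turn. The stages for lock $i$ occupy an initial part of its episodes, and the remaining episodes reveal nothing about later locks. So (5) holds, with $T/4\ge dH/60$.
- Take $M'=M$ and $D=1$. In stage $(i,1)$, give every agent $n$ episodes from lock $i$. These reveal only $\kappa_{i,1}$. So (5) holds, with $T/4\ge dM/20$.

The larger of these two bounds is at least $d(H+M)/80$.

**Part (d).** In a linear mixture MDP (Zhou et al., 2021), $\mathbb P_h(s'\mid x)=\langle\varphi(s'\mid x),\vartheta_h\rangle$. The map $\varphi$ is known and satisfies $\|\sum_{s'}\varphi(s'\mid x)V(s')\|_2\le1$ for all $V:\mathcal S\to[0,1]$. We take $\|\vartheta_h\|_2\le\sqrt d$.

Let $D=\lfloor H/2\rfloor$, and draw $\kappa\in\{\pm1\}^{(d-1)\times H}$ uniformly. The states are the pairs $(i,t)$ with $i\in[d-1]$ and $0\le t<D$, together with absorbing states $\top$ and $\bot$. The reward is 1 at $\top$ and zero elsewhere. For $t\ge1$, state $(i,t)$ moves to $(i,t-1)$. At step $h$, state $(i,0)$ moves to $\top$ under action $\kappa_{i,h}$, and to $\bot$ under the other action.

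To represent this, let $\varphi_0$ be the kernel that makes all the known moves and sends $(i,0)$ to $\top$ or $\bot$ with equal probability. For $i\in[d-1]$, let
$$\varphi_i(\top\mid(i,0),a)=a/2,\qquad\varphi_i(\bot\mid(i,0),a)=-a/2,$$
with all other entries zero. Put $\vartheta_h=(1,\kappa_{1,h},\dots,\kappa_{d-1,h})$. At $(i,0)$, the squared norm in the normalization condition is $(V(\top)^2+V(\bot)^2)/2\le1$. Elsewhere only $\varphi_0$ is nonzero, so the condition holds.

An episode started at $(i,h-1)$ depends only on $\kappa_{i,h}$, and a wrong action costs $H-h\ge H/2$. We thus have $(d-1)D$ independent locks of depth one. The second schedule in part (b) gives (5) with $T=(d-1)DM$, and $T/4\ge dHM/60$. ∎

### C.3 Proof of Remark 5.5

In the protocol, an agent cannot switch during a stage before it has run an episode in that stage. With the parameters of part (a), every wrong pair therefore costs regret at least $H/2$. The average regret over keys is at least $TH/4\ge dH^2M/60$. As in part (a), the schedule for each key can be fixed in advance. ∎

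### C.4 Proof of Proposition 5.6

Let $D'=\lfloor H/(2q)\rfloor\ge H/(4q)$ and $D=qD'$. Divide each lock's key into $D'$ consecutive blocks of $q$ bits, and use one stage for each block. Put $T=SD'M$ and $n=\lfloor K/T\rfloor$.

In each stage, take every agent in turn. Run it from the current lock as long as it has not switched since the stage began, and at most $n$ times. This schedule observes only switching times.

Call an episode *lucky* if it passes the last bit of the current block. At the start of each stage, sample in advance the $n$ action strings that each held policy would produce while remaining in the lock. The event that no earlier episode was lucky, and these strings on that event, depend only on earlier blocks and on independent randomness. Given that event, each string matches the current block with probability $2^{-q}$.

There are at most $K$ strings in total, so with probability at least $1/2$ no episode is lucky. In that case, each of the $T$ (stage, agent) pairs contains a switch or $n$ episodes that fall into the sink. The expected number of episodes that start at a lock and fall into the sink is at most $2\,\mathbb ER/H$. Hence (5) holds, and $\mathbb EN>T/4\ge dHM/(80q)$ for some key. ∎

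## D Auxiliary Lemma

The following self-normalized Bernstein inequality is of a known type (compare Zhou and Gu, 2022). We include a short proof by the method of Pinelis (1994).

**Lemma D.1.** Let $\xi_1,\dots,\xi_K\in\mathbb R^d$ be predictable with $\|\xi_\tau\|_2\le1$, and put $\Sigma_\tau=H^{-2}I+\sum_{t\le\tau}\xi_t\xi_t^\top$. Let $\eta_\tau$ be martingale differences with conditional variance at most $v$. Suppose that $\theta|\eta_\tau|\,\|\xi_\tau\|_{\Sigma_\tau^{-1}}\le1$ for a constant $\theta>0$. Then, for every $\iota>0$, with probability at least $1-2e^{-\iota}$,
$$\Big\|\sum_{t\le\tau}\eta_t\xi_t\Big\|_{\Sigma_\tau^{-1}}\le\theta v\,dL+\frac\iota\theta\qquad\text{for all }\tau\le K.$$

*Proof.* The Hessian of $u\mapsto\cosh\|u\|_2$ is at most $\cosh(\|u\|_2)I$, and $\cosh(a+1)\le e\cosh a$. For a mean-zero random vector $\omega$ with $\|\omega\|_2\le1$, Taylor's formula therefore gives
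$$\mathbb E\cosh\|u+\omega\|_2\le\cosh(\|u\|_2)\exp\big(2\,\mathbb E\|\omega\|_2^2\big).$$

Put $Y_\tau=\sum_{t\le\tau}\eta_t\xi_t$. Apply this inequality conditionally, with $u=\theta\Sigma_\tau^{-1/2}Y_{\tau-1}$ and $\omega=\theta\eta_\tau\Sigma_\tau^{-1/2}\xi_\tau$. Since $\Sigma_\tau\succeq\Sigma_{\tau-1}$, the process
$$\cosh\big(\theta\|Y_\tau\|_{\Sigma_\tau^{-1}}\big)\exp\Big(-2\theta^2v\sum_{t\le\tau}\|\xi_t\|_{\Sigma_t^{-1}}^2\Big)$$
is a nonnegative supermartingale that starts at 1. By Ville's inequality, it stays below $e^\iota/2$ with probability at least $1-2e^{-\iota}$.

Finally,
$$\|\xi_t\|^2_{\Sigma_t^{-1}}=1-\frac{\det\Sigma_{t-1}}{\det\Sigma_t}\le\log\frac{\det\Sigma_t}{\det\Sigma_{t-1}},$$
so these terms sum to at most $d\log(1+KH^2)\le dL/2$. The claim follows from $\cosh a\ge e^a/2$. ∎
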